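# On the Coverage of Complete Reasons and Its Applications to Decision Tree Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The complete reason for a decision is obtained by universally quantifying the literals of an instance, and its models are the instances that this reason also explains. We ask what the number of these models reveals about the classifier. For Boolean features under the uniform distribution, we show that one decision tree of depth $O(k^7)$ reproduces, up to any fixed error, the decisions whose complete reasons cover at least a $2^{-k}$ fraction of all instances. The bound does not depend on the number of features, and it applies even when every sufficient reason is long. We also show that the exponent cannot be lowered to $2.7$. As applications, we obtain a polynomial counterpart of the Kahn–Kalai–Linial inequality and extend the known guarantees for explaining black-box classifiers.

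## 1. Introduction

The complete reason for a decision is a formula that captures all ways in which the characteristics of an instance justify that decision (Darwiche & Hirth, 2020). Darwiche and Marquis (2021) showed that this formula results from universal literal quantification, which they interpreted as selecting instances. The selected instances are those sharing a sufficient reason with the given one (see also Darwiche & Ji, 2022).

This interpretation invites us to count. If a complete reason selects a $2^{-k}$ fraction of all instances, we say that the decision has *specificity* $k$. Our question is whether a classifier whose decisions have small specificity on average must be close to a shallow decision tree. We consider Boolean features under the uniform distribution throughout.

Specificity lies between two familiar quantities, which suggest opposite answers. It is at most the length of a shortest sufficient reason. If that length averages $k$, a tree of depth $O(k^2)$ achieves any fixed error, by Smyth's (2002) resolution of a conjecture of Tardos (1989). Specificity is also at least the number of boundary literals of the instance. If that number averages $k$, the junta theorem of Friedgut (1998) gives depth $2^{O(k)}$, and exponential depth can be necessary.

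Only the second result applies to specificity, since a decision of small specificity may have no short sufficient reason. The sensitivity theorem (Huang, 2019) gives polynomial depth when *every* decision has small specificity, but it does not tolerate exceptions. For the average case, the exponential bound is the best that we know how to extract from earlier work.

We show that the right dependence is polynomial, though not quadratic. Average specificity $k$ yields a tree of depth $O(k^7)$, and depth $k^{2.7}$ can be insufficient. The upper bound also has a version that assumes nothing about the classifier: a tree of depth $O(k^7)$ reproduces the decisions of specificity at most $k$, up to any fixed error, however complicated the remaining decisions are.

Section 2 fixes notation, and Section 3 compares specificity with the two quantities above. Section 4 presents the upper and lower bounds. Section 5 applies them to feature influence and to the explanation of black-box classifiers. Section 6 lists what remains open. Supporting lemmas appear in Appendix A and the remaining proofs in Appendix B.

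## 2. Preliminaries

We identify the Boolean features $X_1,\ldots,X_n$ with their indices in $[n]$. An *instance* $\delta$ is a term with one literal for each feature. A *classifier* is a Boolean formula $\Delta$, and its decision $\Delta(\delta)$ is $1$ if $\delta\models\Delta$ and $0$ otherwise. We write $\Delta_\delta$ for $\Delta$ in the first case and for $\neg\Delta$ in the second. For a term $\sigma$, the conditioned formula $\Delta|\sigma$ is viewed as a classifier on the features that $\sigma$ does not mention. Random instances are uniform, $\log$ has base two, and $C$ denotes an absolute constant that may differ between statements.

Universal literal quantification is defined by $\forall\ell\cdot\varphi=(\ell\vee(\varphi|\bar\ell))\wedge(\varphi|\ell)$. The *complete reason* for the decision on $\delta$ is the formula $\forall\delta\cdot\Delta_\delta$, in which all literals of $\delta$ are quantified. Theorem 4 of Darwiche and Marquis (2021) gives, for every instance $\omega$,

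$$\omega\models\forall\delta\cdot\Delta_\delta\quad\text{iff}\quad\omega\cap\delta\models\Delta_\delta. \tag{1}$$

A *sufficient reason* is a minimal subset of $\delta$ that implies $\Delta_\delta$ (Shih, Choi, & Darwiche, 2018).

**Definition 1.** A set of features $A\subseteq[n]$ is *free* for instance $\delta$ iff flipping any subset of $A$ in $\delta$ preserves the decision.

Subsets of free sets are free. By (1), the models of the complete reason are exactly the instances obtained from $\delta$ by flipping a free set.

A literal $\ell\in\delta$ is a *boundary literal* of $\delta$ iff flipping it changes the decision. The *b-rules* of Darwiche and Marquis correspond to pairs of a positive instance and one of its boundary literals. The *influence* $\mathrm{Inf}_i(\Delta)$ is the probability that flipping feature $i$ changes the decision. It equals the number of b-rules that infer a literal of $X_i$, divided by $2^{n-1}$.

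| Notation | Description |
|---|---|
| $b(\delta)$ | Number of boundary literals of $\delta$ |
| $r(\delta)$ | Length of a shortest sufficient reason for the decision on $\delta$ |
| $I(\Delta)$ | Total influence, $\sum_i\mathrm{Inf}_i(\Delta)=\mathbb E\,b(\delta)$ |
| $\tau(\Delta)$ | Largest influence of a feature |
| $m(\Delta)$ | Probability of the smaller class |

*Table 1: Quantities associated with a classifier.*

Our decision trees never test a feature twice on a path, and we identify a node with the term $\sigma$ leading to it. The *error* of a tree $T$ is $\Pr[T(\delta)\ne\Delta(\delta)]$. Its *average depth* is the expected number of tests on a random instance. Truncating a tree of average depth $d$ at depth $d/\varepsilon$ adds at most $\varepsilon$ to its error. Our upper bounds on average depth therefore give bounds on depth.

## 3. The Specificity of a Decision

The following definition extends to complete reasons the notion of coverage that Ribeiro, Singh, and Guestrin (2018) use for rule-based explanations.

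**Definition 2.** The *coverage* of the complete reason $\forall\delta\cdot\Delta_\delta$ is the fraction of instances that satisfy it. The *specificity* of the decision is $\mathrm{sp}(\delta)=\log(1/\text{coverage})$. The *average specificity* of the classifier is $\mathrm{sp}(\Delta)=\mathbb E\,\mathrm{sp}(\delta)$.

That is, instance $\delta$ has exactly $2^{n-\mathrm{sp}(\delta)}$ free sets.

**Proposition 1.** *For every instance $\delta$, we have $b(\delta)\le\mathrm{sp}(\delta)\le r(\delta)$.*

Consider the majority classifier $(x\vee y)\wedge(x\vee z)\wedge(y\vee z)$ and the instance $\delta=xyz$. The complete reason is the classifier itself, which has four models among eight instances. Hence $\mathrm{sp}(\delta)=1$, while $b(\delta)=0$ and $r(\delta)=2$.

The second inequality of Proposition 1 can be very loose, even for linear classifiers.

**Proposition 2.** *Let $\Delta$ be the classifier $8tX_0+X_1+\cdots+X_{10t}\ge 9t$ on $10t+1$ features. Every sufficient reason has at least $t$ literals, yet $\mathrm{sp}(\Delta)\le 1+o(1)$ as $t\to\infty$.*

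Smyth's theorem therefore cannot be applied to the sufficient reasons of a classifier with small specificity. The next example, which is the tribes function of Ben-Or and Linial (1985), shows that counting b-rules cannot give a polynomial bound either.

**Proposition 3.** *Let $\Delta$ be a disjunction of $2^w$ terms over disjoint features, each with $w$ positive literals. Then $I(\Delta)\le 2w$ and every positive decision has specificity at most $w$. As $w\to\infty$, every tree with error at most $1/4$ has average depth $\Omega(2^w)$.*

## 4. Approximation by Decision Trees

We now state the main result.

**Theorem 1.** *Let $\Delta$ be a classifier, $k>0$ and $0<\varepsilon<1$.*

*(a) If $\mathrm{sp}(\Delta)\le k$, some tree of average depth at most $Ck^7/\varepsilon^6$ has error at most $\varepsilon$.*

*(b) With no assumption on $\Delta$, some tree $T$ of average depth at most $Ck^7/\varepsilon^{25}$ satisfies*

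$$\Pr[\mathrm{sp}(\delta)\le k\text{ and }T(\delta)\ne\Delta(\delta)]\le\varepsilon .$$

The proof has three steps.

1. A random set containing slightly fewer than half of the features can be made free by removing $O(\mathrm{sp}(\delta))$ features on average. We call the removed features a *repair*.
2. If two oppositely decided instances differ only inside both of their random sets, their repairs must intersect.
3. A hypercontractive inequality shows that such an intersection is unlikely unless some feature appears in repairs often.

The tree tests these frequent features until none remains.

The classifier computed by a tree has average specificity at most the average depth of that tree. Theorem 1 thus characterizes approximability by shallow trees, up to a polynomial.

**Corollary 1.** *For $0<\varepsilon<1/2$, let $D_\varepsilon$ be the least average depth of a tree with error at most $\varepsilon$ for $\Delta$. Let $K_\varepsilon$ be the least average specificity of a classifier that differs from $\Delta$ on at most an $\varepsilon$ fraction of instances. Then $K_\varepsilon\le D_\varepsilon$ and $D_{2\varepsilon}\le CK_\varepsilon^7/\varepsilon^6$.*

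The next result shows that the quadratic bound known for sufficient reasons fails for specificity. Let $\kappa=\log 3/\log(3/2)=2.709\ldots$

**Theorem 2.** *For arbitrarily large $k$, there is a monotone classifier $\Delta$ with $\mathrm{sp}(\Delta)\le k$ for which every tree with error at most $1/4$ has average depth $\Omega((k/\log k)^\kappa)$.*

At least nine tenths of the decisions of this classifier have specificity at most $10k$, by Markov's inequality. The lower bound therefore limits both parts of Theorem 1.

## 5. Applications to Explainable AI

### 5.1 Influential Features

Kahn, Kalai, and Linial (1988) showed that $I(\Delta)=\Omega(m(\Delta)\log(1/\tau(\Delta)))$, and the tribes function shows that the logarithm cannot be improved. When total influence is replaced by specificity, the logarithm becomes a power.

**Theorem 3.** *Every classifier $\Delta$ satisfies the following, where $\tau=\tau(\Delta)$.*

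*(a) $m(\Delta)\le C\,\mathrm{sp}(\Delta)\,\tau^{1/7}$.*

*(b) For every $k>0$, $\Pr[\mathrm{sp}(\delta)>k]\ge m(\Delta)-C(k^7\tau)^{1/26}$.*

That is, a balanced classifier with small average specificity has a feature that is inferred by many b-rules.

The closest earlier result is due to Eldan, Wigderson, and Wu (2023). When $m(\Delta)=\Omega(1)$, their theorem shows that fixing a random half of the features to random values makes the classifier constant with probability at most $\tau^{\Omega(1)}$. This probability is the average coverage. As $\tau\to0$, almost all complete reasons therefore have coverage polynomially small in $\tau$.

Part (b) gives an exponentially smaller bound on part of the instances. Taking $k=\tau^{-1/8}$, at least an $m(\Delta)-o(1)$ fraction of instances have coverage below $2^{-\tau^{-1/8}}$. This fraction cannot be increased in general: in Proposition 3, the entire larger class has specificity at most $1+\log(1/\tau)$.

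### 5.2 Building the Tree

The tree in Theorem 1 is defined through repairs, which may be hard to compute. A suitable tree can also be grown by counting b-rules. This is the influence-based splitting rule analyzed by Blanc, Lange, and Tan (2020).

**Definition 3.** A tree is *$\theta$-greedy* for $\Delta$ iff every internal node $\sigma$ tests a feature $i$ with $\mathrm{Inf}_i(\Delta|\sigma)\ge\theta/2$, and every leaf $\sigma$ has $\tau(\Delta|\sigma)\le\theta$ and is labeled with a majority class of $\Delta|\sigma$.

**Theorem 4.** *For $\theta>0$, every $\theta$-greedy tree has average depth at most $2\,\mathrm{sp}(\Delta)/\theta$ and error at most $C\,\mathrm{sp}(\Delta)\,\theta^{1/7}$.*

### 5.3 Explaining Black-Box Decisions

A term $\sigma\subseteq\delta$ is an *$\varepsilon$-precise reason* for the decision on $\delta$ iff at most an $\varepsilon$ fraction of the instances extending $\sigma$ receive a different decision. Such a reason can be found by following one path of a greedy tree.

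**Corollary 2.** *There is a randomized algorithm that takes query access to $\Delta$, an instance $\delta$, a bound $k\ge\max(1,\mathrm{sp}(\Delta))$ and $\varepsilon,\eta\in(0,1)$, and runs in time polynomial in $n,k,1/\varepsilon,1/\eta$. With probability at least $1-\eta$, over a uniform $\delta$ and its own coins, it returns an $\varepsilon$-precise reason of length $O(k^8/(\varepsilon^7\eta^8))$.*

Blanc, Lange, and Tan (2021) introduced this way of explaining through an implicit tree. Using Smyth's theorem, they bounded the length of the reason by a polynomial in $\mathbb E\,r(\delta)$, $1/\varepsilon$ and $1/\eta$. Corollary 2 replaces $\mathbb E\,r(\delta)$ by a parameter that is never larger, although the polynomial differs. In Proposition 2, their parameter is linear in the number of features while ours is bounded.

## 6. Concluding Remarks

We showed that the number of instances selected by complete reasons controls, up to a polynomial, the depth of a decision tree that approximates the classifier. Counting b-rules gives only exponential control, and the lengths of sufficient reasons can overestimate the required depth by an arbitrary amount.

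We did not determine the optimal exponent, which lies between $\kappa$ and $7$. Our results are also confined to Boolean features and the uniform distribution. Finally, Proposition 3 shows that small specificity on the positive class alone does not yield a shallow tree for the whole classifier. We leave open whether it yields an approximating DNF with terms of polynomial length.

## Appendix A. Lemmas

Throughout the appendices, $\gamma=1/400$ and $p=1/2-\gamma$. A *$p$-random set* contains each feature independently with probability $p$. The first lemma collects known inequalities.

**Lemma 1.**

*(a) (Bonami, 1970.) For $q\ge2$, reals $a,\alpha,\beta$ and independent uniform signs $y_1,y_2$,*
$$\|a+\alpha y_1+\beta y_2\|_q^2\le a^2+(q-1)(\alpha^2+\beta^2).$$

*(b) Obtain $\delta'$ from a uniform $\delta$ by flipping each feature independently with probability $\nu\in(0,1/2)$. Let $A$ and $B$ be sets of instances, each of probability at least $m$. Then $\Pr[\delta\in A,\delta'\in B]\ge m^{1/\nu}$ (Mossel, O'Donnell, Regev, Steif, & Sudakov, 2006). If $B$ is the complement of $A$, this probability is also at least $\nu m$.*

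*(c) (O'Donnell, Saks, Schramm, & Servedio, 2005.) A tree with average depth $d$ and error $e$ for $\Delta$ satisfies $m(\Delta)-e\le d\,\tau(\Delta)/2$.*

The last assertion of (b) is the spectral gap of the noise operator, which gives the lower bound $2\nu\Pr[A]\Pr[B]\ge\nu m$. Part (c) follows from Theorem 3.2 of the cited paper. For independent $\delta$ and $\omega$, that theorem gives

$$\Pr[T(\delta)\ne\Delta(\omega)]-\Pr[T(\delta)\ne\Delta(\delta)]\le\tfrac12\sum_i\Pr[T\text{ tests }i]\,\mathrm{Inf}_i(\Delta),$$

and the first probability is at least $m(\Delta)$.

For each instance $\delta$ and set $S\subseteq[n]$, fix a smallest set $J(\delta,S)\subseteq S$ such that $S\setminus J(\delta,S)$ is free for $\delta$. This is the *repair* of $S$. The next lemma says that repairs are small. Its proof uses the sequential coupling method of Marton (1986). Eldan et al. (2023) use a related coupling for random restrictions.

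**Lemma 2.** *For every instance $\delta$ and a $p$-random set $S$, we have $\mathbb E\,|J(\delta,S)|\le 50\,\mathrm{sp}(\delta)$.*

*Proof.* Let $A$ be uniform among the free sets of $\delta$, and let $q_i=\Pr[i\in A\mid A\cap[i-1]]$. Write $h$ for binary entropy. The chain rule gives $\sum_i\mathbb E\,h(q_i)=n-\mathrm{sp}(\delta)$. Pinsker's inequality gives $1-h(q)\ge2(1/2-q)^2$, so

$$\sum_i\mathbb E\,(1/2-q_i)^2\le\mathrm{sp}(\delta)/2 .$$

Generate $A$ and $S$ together from independent uniform numbers $U_1,\ldots,U_n\in[0,1]$. For $i=1,\ldots,n$ in turn, put $i$ in $A$ iff $U_i<q_i$, and in $S$ iff $U_i<p$. Both sets have the required distributions.

Every real $u$ satisfies $\max(u-\gamma,0)\le u^2/(4\gamma)$. Taking $u=1/2-q_i$ gives

$$\mathbb E\,|S\setminus A|=\sum_i\mathbb E\max(p-q_i,0)\le\frac{\mathrm{sp}(\delta)}{8\gamma}=50\,\mathrm{sp}(\delta).$$

The set $S\cap A$ is free, so $|J(\delta,S)|\le|S\setminus A|$. ∎

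The next lemma adapts to repairs the classical fact that certificates for opposite outputs must conflict.

**Lemma 3.** *Suppose $\Delta(\delta)\ne\Delta(\delta')$, and let $D$ be the set of features on which $\delta$ and $\delta'$ differ. If $D\subseteq S\cap S'$, then $D\cap J(\delta,S)\cap J(\delta',S')\ne\emptyset$.*

*Proof.* Write $J$ and $J'$ for the two repairs, and suppose $D\cap J\cap J'=\emptyset$. Obtain $\omega$ from $\delta$ by flipping $D\setminus J$. Since $D\setminus J\subseteq S\setminus J$, we have $\Delta(\omega)=\Delta(\delta)$. The same $\omega$ is obtained from $\delta'$ by flipping $D\cap J$. Since $D\cap J\subseteq S'\setminus J'$, we also have $\Delta(\omega)=\Delta(\delta')$, a contradiction. ∎

The next lemma bounds the probability that two repairs contain the same feature. It is the source of the exponent $7$.

**Lemma 4.** *Let $x\in\{-1,1\}^N$ be uniform. Let the coordinates of $s,s'\in\{0,1\}^N$ equal $1$ with probability $p$, independently of each other and of $x$. Put $x'_j=(-1)^{s_js'_j}x_j$. Then every function $F:\{-1,1\}^N\times\{0,1\}^N\to[0,1]$ satisfies*

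$$\mathbb E[F(x,s)F(x',s')]\le(\mathbb E F(x,s))^{7/6}.$$

*Proof.* The pairs $(x,s)$ and $(x',s')$ have the same distribution, and we take norms with respect to it. We prove that all real functions $F,F'$ satisfy

$$\mathbb E[F(x,s)F'(x',s')]\le\|F\|_{12/7}\,\|F'\|_{12/7}. \tag{2}$$

This suffices, since $F^{12/7}\le F$ when $0\le F\le1$.

It is enough to prove (2) for $N=1$. For larger $N$, fix the last coordinate on both sides and apply the inductive hypothesis to the other coordinates. Then apply the case $N=1$ to the two resulting norms, viewed as functions of the last coordinate.

Let $N=1$. Write $F(x,s)=A_s+xB_s$, and put $a=\mathbb E A_s$ and $\|B\|^2=(1-p)B_0^2+pB_1^2$. Define $a'$ and $B'$ likewise from $F'$. Then

$$\mathbb E[F(x,s)F'(x',s')]=aa'+\mathbb E\big[(-1)^{ss'}B_sB'_{s'}\big].$$

In the orthonormal coordinates $(\sqrt{1-p}\,B_0,\sqrt p\,B_1)$, the last term is the bilinear form with matrix

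$$\begin{pmatrix}1-p&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&-p\end{pmatrix}.$$

Its eigenvalues are $\gamma\pm\sqrt{1/2-\gamma^2}$, which have absolute value at most $\rho=0.71$. Put $Q=a^2+\rho\|B\|^2$, and define $Q'$ likewise. By Cauchy–Schwarz, the left side of (2) is at most $\sqrt{QQ'}$. It remains to show that $\sqrt Q\le\|F\|_{12/7}$.

Let $Z=a+\rho xB_s$, and let $q=12/5$ be the exponent conjugate to $12/7$. Hölder's inequality gives $Q=\mathbb E[FZ]\le\|F\|_{12/7}\|Z\|_q$. We therefore need only show that $\|Z\|_q^2\le Q$.

The function $\psi(u)=\mathbb E_x|a+\rho xu|^q$ is even and convex, so its minimum is $\psi(0)$. Let $\lambda=2(1-p)\ge1$. Convexity gives $\psi(u)-\psi(0)\le(\psi(\lambda u)-\psi(0))/\lambda$. Together with $p\le1/2$, this yields

$$\mathbb E|Z|^q=(1-p)\psi(B_0)+p\,\psi(B_1)\le\tfrac12\psi(\lambda B_0)+\tfrac12\psi(B_1).$$

Choose $\alpha,\beta$ with $\alpha+\beta=\lambda B_0$ and $\alpha-\beta=B_1$. The right side then equals $\mathbb E|a+\rho\alpha y_1+\rho\beta y_2|^q$ for independent uniform signs $y_1,y_2$. Since $4p(1-p)\le1$, we have

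$$\alpha^2+\beta^2=\tfrac12(\lambda^2B_0^2+B_1^2)\le\frac{\|B\|^2}{2p}.$$

Lemma 1(a) now gives $\|Z\|_q^2\le a^2+(q-1)\rho^2\|B\|^2/(2p)$. This is at most $Q$, because $(q-1)\rho=0.994<0.995=2p$. ∎

The last lemma says that conditioning does not increase specificity on average.

**Lemma 5.** *If $\sigma$ is the leaf of a decision tree reached by a random instance, then $\mathbb E\,\mathrm{sp}(\Delta|\sigma)\le\mathrm{sp}(\Delta)$.*

*Proof.* Let $\delta\supseteq\sigma$, and let $V$ be the set of features of $\sigma$. The map $A\mapsto A\setminus V$ sends free sets of $\delta$ under $\Delta$ to free sets of $\delta\setminus\sigma$ under $\Delta|\sigma$. It is at most $2^{|V|}$-to-one, while the number of all feature sets drops by exactly the factor $2^{|V|}$. Conditioning therefore does not decrease the coverage at $\delta$. Averaging the resulting inequality between specificities over $\delta$ proves the lemma. ∎

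## Appendix B. Proofs

**Proof of Proposition 1.** No free set contains the feature of a boundary literal, so there are at most $2^{n-b(\delta)}$ free sets. Every set that avoids the features of a sufficient reason is free, so there are at least $2^{n-r(\delta)}$. ∎

**Proof of Proposition 2.** Among $X_1,\ldots,X_{10t}$, an implicant of $\Delta$ must set at least $t$ features to one. An implicant of $\neg\Delta$ must set more than $t$ of them to zero. This proves the first claim.

By the Chernoff bound, all but an $e^{-\Omega(t)}$ fraction of instances have at least $4t$ ones and at least $4t$ zeros among these features. Fix such an instance. With probability $1/2-e^{-\Omega(t)}$, the complement of a uniformly random feature set contains $X_0$, more than $t$ of these ones and more than $t$ of these zeros. The set is then free, because after any flips within it the decision equals the value of $X_0$. These instances thus have specificity at most $1+o(1)$. The others have specificity at most $10t+1$ and contribute $o(1)$ to the average. ∎

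**Proof of Proposition 3.** Flipping a feature can change the decision only if the other $w-1$ literals of its term are true. Hence $\tau(\Delta)\le2^{1-w}$ and $I(\Delta)\le2w$. A positive instance satisfies one of the terms, so its specificity is at most $w$ by Proposition 1. The negative class has probability $(1-2^{-w})^{2^w}\to1/e>1/4$. Lemma 1(c) gives the bound on average depth. ∎

**Proof of Theorem 1.** For part (a), let $G$ be the set of all instances and put $a=1$. For part (b), let $G=\{\delta:\mathrm{sp}(\delta)\le k\}$ and put $a=25/6$. Let $G_1$ and $G_0$ be the positive and negative instances in $G$. Set

$$K=50k,\qquad\theta=\Big(\frac{\varepsilon^a}{5K}\Big)^6 .$$

*The tree.* Let $\delta$ be uniform and let $S$ be an independent $p$-random set. For a term $\sigma$ and a feature $i$ that it does not mention, define

$$w_i(\sigma)=\Pr[\delta\in G\text{ and }i\in J(\delta,S)\mid\sigma\subseteq\delta].$$

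Let $W(\sigma)$ be the sum of $w_i(\sigma)$ over these features. In both parts, Lemma 2 gives $W(\emptyset)\le K$.

Grow the tree from the empty term. At node $\sigma$, test any feature $i$ with $w_i(\sigma)>\theta$. If there is none, make $\sigma$ a leaf and label it with a class $c$ that maximizes $\Pr[G_c\mid\sigma]$.

*Its depth.* If node $\sigma$ tests feature $i$, the average of $W$ over its two children is $W(\sigma)-w_i(\sigma)$. Weight these identities by the probabilities of reaching the nodes, and sum them. Writing $d$ for the average depth and $\sigma$ for a random leaf, we obtain

$$\mathbb E\,W(\sigma)+\theta d\le K. \tag{3}$$

Hence $d\le K/\theta=5^6K^7/\varepsilon^{6a}$, which is the claimed bound in both parts.

*Its error.* Fix a leaf $\sigma$ with feature set $V$. Conditioned on reaching $\sigma$, the probability that an instance lies in $G$ and is misclassified is

$$m_\sigma=\min(\Pr[G_0\mid\sigma],\Pr[G_1\mid\sigma]).$$

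Draw $\delta$ uniformly among the instances extending $\sigma$. Independently draw two $p$-random sets $S,S'\subseteq[n]$. Obtain $\delta'$ by flipping the features in $(S\cap S')\setminus V$.

If $\delta\in G_1$ and $\delta'\in G_0$, then Lemma 3 shows that the following event holds for some $i\notin V$:

$$E_i:\qquad\delta\in G,\quad i\in J(\delta,S),\quad\delta'\in G,\quad i\in J(\delta',S').$$

Let $(x,s)$ encode $(\delta,S)$ on the features outside $V$, and let $(x',s')$ encode $(\delta',S')$ on the same features. These pairs are distributed as in Lemma 4. Let $F_i(x,s)$ be the probability, over $S\cap V$, that $\delta\in G$ and $i\in J(\delta,S)$. Then $\mathbb E F_i=w_i(\sigma)\le\theta$. The sets $S\cap V$ and $S'\cap V$ are independent of each other and of $(x,s,x',s')$. Lemma 4 therefore gives

$$\Pr[E_i]=\mathbb E[F_i(x,s)F_i(x',s')]\le w_i(\sigma)^{7/6}\le\theta^{1/6}w_i(\sigma).$$

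Summing over $i\notin V$ yields

$$\Pr[\delta\in G_1,\ \delta'\in G_0]\le\theta^{1/6}W(\sigma). \tag{4}$$

The instance $\delta'$ arises from $\delta$ by flipping each feature outside $V$ independently with probability $p^2\ge6/25$. We apply Lemma 1(b) to these features. In part (a), the sets $G_0$ and $G_1$ are complementary, so the left side of (4) is at least $m_\sigma/5$. In part (b), it is at least $m_\sigma^{25/6}$. In both cases, $m_\sigma^a\le5\theta^{1/6}W(\sigma)$.

Finally, average over the leaves. Jensen's inequality and (3) give

$$\mathbb E\,m_\sigma\le(\mathbb E\,m_\sigma^a)^{1/a}\le(5\theta^{1/6}K)^{1/a}=\varepsilon .$$

The left side is the probability that an instance lies in $G$ and is misclassified. ∎

**Proof of Corollary 1.** In the classifier computed by a tree, the path followed by an instance contains a sufficient reason for its decision. Proposition 1 then gives $K_\varepsilon\le D_\varepsilon$. For the other inequality, apply Theorem 1(a) to a classifier attaining $K_\varepsilon$ and add the two errors. If $K_\varepsilon=0$, that classifier is constant and a single leaf suffices. ∎

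**Proof of Theorem 2.** For a large integer $w$, put

$$t=\lceil w\ln(3/2)\rceil,\qquad M=t2^w,\qquad\pi=(1-2^{-w})^M,\qquad R=\lfloor1/\pi\rfloor .$$

Then $\pi=(1+o(1))e^{-t}$, so $R=\Theta((3/2)^w)$. A *block* is a conjunction of $M$ clauses, each with $w$ positive literals. Let $\Delta$ be a disjunction of $R$ blocks, with no feature used twice. Each block is true with probability $\pi$. The negative class thus has probability $(1-\pi)^R\to1/e$.

We first bound the specificity. A negative instance falsifies a clause in every block. Its specificity is therefore at most $Rw$, by Proposition 1.

For a positive instance, consider its first true block. Let $u_j\ge1$ be the number of true literals in clause $j$ of that block. A feature set is free if it leaves out the feature of at least one true literal in each of these clauses. The coverage is thus at least $\prod_j(1-2^{-u_j})$. Since $-\log(1-z)\le2z$ for $0\le z\le1/2$, the specificity is at most $2\sum_j2^{-u_j}$.

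Condition on which block is the first true one. Each $u_j$ is then distributed as $u\sim\mathrm{Binomial}(w,1/2)$ conditioned on $u\ge1$. This conditioning removes the largest value of $2^{-u}$, so $\mathbb E\,2^{-u_j}\le\mathbb E\,2^{-u}=(3/4)^w$. The average specificity of positive decisions is therefore at most $2M(3/4)^w=2t(3/2)^w$. Combining both classes, $\mathrm{sp}(\Delta)\le k$ for some $k=\Theta(w(3/2)^w)$.

We next bound the influences. Flipping a feature can change the decision only if the other literals of its clause are false and the other clauses of its block are true. Hence

$$\tau(\Delta)\le2^{1-w}(1-2^{-w})^{M-1}=O(3^{-w}).$$

By Lemma 1(c), a tree with error at most $1/4$ has average depth $\Omega(3^w)$. Finally, $3^w=((3/2)^w)^\kappa=\Theta((k/\log k)^\kappa)$. ∎

**Proof of Theorem 3.** Both parts are trivial for constant classifiers. Otherwise, $m=m(\Delta)$, $\tau$ and $\mathrm{sp}(\Delta)$ are positive. Let $C_1$ be the constant of Theorem 1.

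(a) Apply Theorem 1(a) with $k=\mathrm{sp}(\Delta)$ and $\varepsilon=m/2$. Lemma 1(c) gives $m/2\le(\tau/2)\,C_1\mathrm{sp}(\Delta)^7(2/m)^6$. Hence $m^7\le64C_1\,\mathrm{sp}(\Delta)^7\tau$.

(b) Put $\varepsilon=(k^7\tau)^{1/26}$. The claim is trivial if $\varepsilon\ge1$. Otherwise, the tree of Theorem 1(b) has error at most $\varepsilon+\Pr[\mathrm{sp}(\delta)>k]$. Lemma 1(c) gives

$$m-\varepsilon-\Pr[\mathrm{sp}(\delta)>k]\le\frac{C_1k^7\tau}{2\varepsilon^{25}}=\frac{C_1}{2}\,\varepsilon .$$

Rearranging proves the claim. ∎

**Proof of Theorem 4.** If node $\sigma$ tests feature $i$, the average total influence at its two children is $I(\Delta|\sigma)-\mathrm{Inf}_i(\Delta|\sigma)$. Summing as in (3), the average depth is at most $2I(\Delta)/\theta$. Proposition 1 gives $I(\Delta)\le\mathrm{sp}(\Delta)$.

The error equals $\mathbb E\,m(\Delta|\sigma)$ for a random leaf $\sigma$. Theorem 3(a) bounds this by $C\theta^{1/7}\,\mathbb E\,\mathrm{sp}(\Delta|\sigma)$. Lemma 5 completes the proof. ∎

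**Proof of Corollary 2.** Let $C\ge1$ be the constant of Theorem 4, and put $\theta=(\varepsilon\eta/(6Ck))^7$. Starting from $\sigma=\emptyset$, estimate every influence of $\Delta|\sigma$ by sampling. If some estimate is at least $3\theta/4$, take the first such feature, add its literal in $\delta$ to $\sigma$, and repeat. Otherwise, return $\sigma$.

At most $n^2$ estimates are made. With $O(\theta^{-2}\log(2n/\eta))$ fresh samples each, Hoeffding's inequality shows that all of them are within $\theta/4$ of the true values, except with probability $\eta/3$. The running time is polynomial, as claimed.

For the analysis, draw the samples for all terms in advance, and replace every estimate that is off by more than $\theta/4$ with the exact value. The corrected estimates define a $\theta$-greedy tree that is independent of $\delta$. Except with probability $\eta/3$, the algorithm returns the leaf $\sigma$ that $\delta$ reaches in this tree.

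By Theorem 4, the tree has error at most $\varepsilon\eta/6$ and average depth at most $2k/\theta$. The leaf fails to be $\varepsilon$-precise only if $\delta$ is misclassified or $m(\Delta|\sigma)>\varepsilon$. By Markov's inequality, this has probability at most $\varepsilon\eta/6+\eta/6\le\eta/3$. Likewise, the length of the leaf exceeds $6k/(\theta\eta)=O(k^8/(\varepsilon^7\eta^8))$ with probability at most $\eta/3$. The three failure probabilities sum to at most $\eta$. ∎
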